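# Total Positivity, One Eigenfunction and Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Diaconis, Khare and Saloff-Coste bound the total variation distance to stationarity of a monotone Markov chain on the line through one increasing eigenfunction. Their bound is divided by the smallest increment of the eigenfunction, so it is empty on continuous spaces and wasteful on fine lattices. We show that if the chain is totally positive of order two, as are the Gibbs samplers to which they apply it, the smallest increment can be replaced by the stationary mean absolute deviation of the eigenfunction, with the optimal constant 1. In the reversible case we also find the exact asymptotic constant and, under a variance condition, a matching lower bound at all times for Gibbs samplers. For chains that are only monotone and reversible, the improvement survives on average over the starting state, up to a logarithm, but fails for individual starting states.

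## 1 Introduction

It is often easy to find one eigenfunction of a Markov chain and hopeless to find all of them. This paper asks how much that one eigenfunction says about total variation.

### 1.1 Background

Let $K$ be an ergodic, stochastically monotone kernel on $\mathcal X\subseteq\mathbb R$ with stationary law $\pi$, and let $Z\sim\pi$. Suppose that $f$ is increasing and $Kf=\lambda f+\eta$ with $0<\lambda<1$. Building on a coupling argument of Wilson [18], Diaconis, Khare and Saloff-Coste [4, Theorem 2.1] proved

$$\|K_x^l-\pi\|_{TV}\le \frac{\lambda^l\,\mathbf E|f(Z)-f(x)|}{c},\qquad c=\inf_{y<y'}\big(f(y')-f(y)\big).\tag{1}$$

The weak point is $c$. It vanishes on an interval, where the general theory of [4] gives only Wasserstein bounds. For the Beta/Binomial Gibbs sampler, (1) gives order $n\log n$ steps, while the diagonalization in [3] shows that order $n$ is correct.

Other work on monotone chains does not remove this loss. Khare and Mukherjee [10] extend (1) to partial orders and keep the smallest increment. Lund and Tweedie [11] use hitting times of a minimal state, and Kamihigashi and Stachurski [8] bound the Kolmogorov distance under drift and order-mixing conditions. Salez [16] shows on finite spaces that a strictly increasing eigenfunction determines the spectral gap, which fixes the rate but not the prefactor.

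There are also methods that do not use order. One-shot coupling (Roberts and Rosenthal [15], Madras and Sezer [12]) converts Wasserstein bounds to total variation. Its constant reflects the spread of one step, which can be far smaller than the spread of $\pi$. For Gibbs samplers built from exponential families with a log-concave carrier, Gu, Shi and Tian [7] prove a chi-square contraction in every dimension. Their bound is proportional to the initial chi-square distance.

The applications of (1) in [4] prove monotonicity by checking a stronger property, total positivity of order two ($TP_2$). Our main result is that for every $TP_2$ chain,

$$\|K_x^l-\pi\|_{TV}\le \frac{\lambda^l\,\mathbf E|f(Z)-f(x)|}{\Delta},\qquad \Delta=\min_{a\in\mathbb R}\mathbf E|f(Z)-a|.\tag{2}$$

No discreteness, reversibility, smoothness or minorization is assumed. In the examples below with $n$ observations or $n$ summands, $c$ is $0$ or $1$, while $\Delta$ has order $n$ or $\sqrt n$.

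### 1.2 The basic setup

Let $q_\theta(x)$ be a family of densities, $p(\theta)$ a prior, and $m$ the marginal law of $x$. The $x$-chain $k$ of the two-component Gibbs sampler draws $\theta$ from the posterior given $x$ and then draws $x'$ from $q_\theta$. It is reversible with respect to $m$ and positive semidefinite on $L^2(m)$. The bivariate sampler converges at most one step later [3, Lemma 2.4], so we discuss only $k$.

*Example (Uniform location model).* Let $\theta$ be a sum of $N-1\ge 1$ independent uniform $(0,1)$ variables, and let $x$ be $\theta$ plus one more.

**Theorem 1.1** *For this model, let $0<x<N$, $l\ge0$ and $\tau=(1-1/N)^l\,|x-N/2|/\sqrt N$. Then*

$$1-3/\tau^2\ \le\ \|k_x^l-m\|_{TV}\ \le\ (1-1/N)^l+6\tau .$$

When $|x-N/2|$ has order $N$, there is thus a cutoff at $\frac12N\log N$ with window $N$. Here (1) does not apply, and one-shot coupling gives $N\log N$.

Section 2 contains the general upper and lower bounds. Section 3 shows that total positivity cannot be replaced in (2) by monotonicity and reversibility. Sections 4 and 5 treat exponential and location families; Theorem 1.1 is proved in Section 5.

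## 2 Monotone and Totally Positive Chains

Let $\mathcal X$ be a Borel subset of $\mathbb R$. For sets, write $A<B$ if every point of $A$ is smaller than every point of $B$. For probability measures, write $P\preceq Q$ if

$$P(A)Q(B)\ge P(B)Q(A)\quad\text{for all Borel sets } A<B.\tag{3}$$

This is the likelihood ratio order; see [6]. Taking complementary sets shows that it implies the stochastic order. A kernel $K$ is $TP_2$ if $K_x\preceq K_y$ whenever $x<y$. A kernel with a $TP_2$ density has this property, and every $TP_2$ kernel is stochastically monotone.

Throughout, $K$ has a stationary probability $\pi$, and $Z\sim\pi$. For upper bounds the eigenfunction equation can be relaxed to an inequality.

**Condition (H).** The function $f:\mathcal X\to\mathbb R$ is nondecreasing, not $\pi$-a.s. constant, and integrable under $\pi$ and every $K_x$. For some $\lambda\in(0,1)$,

$$Kf(y)-Kf(x)\le\lambda\big(f(y)-f(x)\big)\quad\text{for all }x<y.$$

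For a probability $P$ and an integrable function $h$, put

$$\Delta_P(h)=\min_a\int|h-a|\,dP=\int_{\mathbb R}\min\{P(h\le t),P(h>t)\}\,dt.$$

Set $\Delta=\Delta_\pi(f)>0$ and $V(x)=\mathbf E|f(Z)-f(x)|$. The triangle inequality gives

$$\pi(V)\le2\Delta,\qquad V(x)\le|f(x)-\pi(f)|+2\Delta.\tag{4}$$

Finally, let

$$d_l(x)=\|K_x^l-\pi\|_{TV},\qquad \bar d_l(x)=\int\|K^l_x-K^l_y\|_{TV}\,\pi(dy).$$

### 2.1 Convergence bounds: main statements

**Theorem 2.1** *Let $K$ be $TP_2$ and assume (H). For every $x\in\mathcal X$ and $l\ge0$,*

$$d_l(x)\le\bar d_l(x)\le\lambda^l\,V(x)/\Delta,\tag{5}$$

$$\int V\,d|K_x^l-\pi|\le3\lambda^l\,V(x).\tag{6}$$

*The constants $1$ and $3$ cannot be lowered, even for $l=1$.*

The next result needs no total positivity.

**Theorem 2.2** *Let $K$ be reversible and stochastically monotone, and assume (H) with $f$ strictly increasing. With an absolute constant $C$, for all $l\ge0$,*

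$$\int d_l(x)\,\pi(dx)\le C\lambda^l\big(1+l\log(1/\lambda)\big).$$

*Remarks* 1. When both (1) and (5) apply, one may divide by $\max(c,\Delta)$.

2. Inequality (6) is $V$-uniform ergodicity with rate $\lambda$ and a universal constant. If $Kf=\lambda f+\eta$, its left side is at least $\lambda^l|f(x)-\pi(f)|$, because $V\ge|f-\pi(f)|$. By (4), this determines the weighted distance within a factor $9$, at all times, whenever $|f(x)-\pi(f)|\ge\Delta$.

3. Theorem 2.2 bounds the absolute regularity coefficient of the stationary chain. For general reversible chains, a spectral gap gives no such bound [1]. Reversibility is also needed: the chain $x\mapsto(x+\xi)/2$ on $[0,1]$, with $\xi$ a fair bit, is monotone and has $\lambda=1/2$, but $d_l\equiv1$. We do not know whether the logarithm is needed.

### 2.2 Proof of Theorems 2.1 and 2.2

The first two lemmas are standard. The first is Karlin's composition formula [9]. The second is the contraction argument behind (1), with its usual spectral consequence (compare [14, 16]).

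**Lemma 2.1** *If $P\preceq Q$ and $L$ is a $TP_2$ kernel, then $PL\preceq QL$. Hence compositions of $TP_2$ kernels are $TP_2$.*

*Proof* Fix $A<B$. The function $H(u,v)=L_u(A)L_v(B)-L_u(B)L_v(A)$ is antisymmetric, and nonnegative for $u<v$. Therefore

$$PL(A)\,QL(B)-PL(B)\,QL(A)=\iint_{u<v}H\,d(P\otimes Q-Q\otimes P).$$

The set $\{u<v\}$ is a countable union of rectangles $A'\times B'$ with $A'<B'$. By (3), the signed measure is nonnegative on it. □

**Lemma 2.2** *Let $K$ be stochastically monotone and assume (H).*

*(a) The function $f$ is integrable under each $K_x^l$, and $|K^lf(x)-K^lf(y)|\le\lambda^l|f(x)-f(y)|$.*

*(b) If $K$ is reversible and $f$ is strictly increasing, then $K$ has norm at most $\lambda$ on the mean zero subspace $L_0^2(\pi)$.*

*Proof* Let $\mathcal L$ be the set of $g$ with $|g(x)-g(y)|\le|f(x)-f(y)|$ for all $x,y$. For $g\in\mathcal L$ the functions $f\pm g$ are nondecreasing, and so are $K(f\pm g)$. Thus $|Kg(x)-Kg(y)|\le|Kf(x)-Kf(y)|$, and $\lambda^{-1}Kg\in\mathcal L$. Iterating from $g=|f|$ and $g=f$ gives (a).

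If $g\in\mathcal L$ is bounded with mean zero, then $|K^{2l}g|\le\lambda^{2l}V$, so $\langle g,K^{2l}g\rangle=O(\lambda^{2l})$. The spectral measure of $g$ is therefore carried by $[-\lambda,\lambda]$. A strictly increasing $f$ generates the Borel sets of $\mathcal X$, so multiples of such $g$ are dense in $L^2_0(\pi)$. This gives (b). □

The next proposition is the key step. It recovers the total variation distance from the masses on the two sides of any one cut.

**Proposition 2.1** *Let $\bar Q=\int Q_y\,\nu(dy)$ be a mixture of probability measures, and suppose that for each $y$ either $P\preceq Q_y$ or $Q_y\preceq P$. Let $\mathcal X=I\cup J$ with $I<J$. Put $p=\bar Q(I)$ and $G=\int|P(I)-Q_y(I)|\,\nu(dy)$. Then*

$$\min(p,1-p)\int\|P-Q_y\|_{TV}\,\nu(dy)\le G,\tag{7}$$

$$p\,|P-\bar Q|(J)+(1-p)\,|P-\bar Q|(I)\le3G.\tag{8}$$

*Proof* Let $\rho(a,b)=|a-b|/\max(a,b)$, with $\rho(0,0)=1$.

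*Step 1: one pair.* Let $Q$ be comparable with $P$. Put $a=P(I)$, $b=Q(I)$, $\rho=\rho(a,b)$ and $\rho'=\rho(1-a,1-b)$. We claim that

$$|P-Q|(J)\le2\rho-|a-b|,\qquad\|P-Q\|_{TV}\le\max(\rho,\rho').\tag{9}$$

Both claims are symmetric in $P$ and $Q$, so assume $P\preceq Q$; then $b\le a$. For $B\subseteq J$, (3) gives $aQ(B)\ge bP(B)$, and hence $(P-Q)(B)\le\rho P(B)$. In the same way $(Q-P)(A)\le\rho'Q(A)$ for $A\subseteq I$. Thus

$$(P-Q)_+(J)\le\rho(1-a)=\rho-(a-b),\qquad (Q-P)_+(I)\le\rho'b=\rho'-(a-b).$$

At most one of these two masses is positive. Otherwise there would be $A\subseteq I$ and $B\subseteq J$ with $Q(A)>P(A)$ and $P(B)>Q(B)$, contrary to (3). Now (9) follows from the identities

$$|P-Q|(J)=(a-b)+2(P-Q)_+(J),$$

$$\|P-Q\|_{TV}=(a-b)+(P-Q)_+(J)+(Q-P)_+(I).$$

*Step 2: a supporting line.* For $a,b\in[0,1]$ and $u\in(0,1]$,

$$|a-b|-u\,\rho(a,b)\ \ge\ (1-a/u)_+\,(b-u).\tag{10}$$

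The left side equals $\rho(a,b)(\max(a,b)-u)$, which settles the case $u\le a$. Let $u>a$. If $b\ge a$ and $b>0$, the left side minus the right side is $a(b-u)^2/(ub)\ge0$. If $b<a$, it is $(u-a)(b/a-b/u)\ge0$. If $a=b=0$ there is equality.

When $a,u\le\frac12$, (10) also holds with $\rho'=\rho(1-a,1-b)$ in place of $\rho(a,b)$. If $a+b\le1$, this is because $\rho'\le\rho(a,b)$. If $a+b>1$, then $b>\frac12$ and the new left side is

$$\frac{b-a}{1-a}\,(1-a-u)\ge0 .$$

This suffices for $u\le a$. For $u>a$, multiply the inequalities

$$\frac{b-a}{1-a}\ge\frac{b-u}{1-u}\ge0,\qquad 1-a-u\ge(1-u)\Big(1-\frac au\Big)\ge 0.$$

*Step 3: averaging.* Take $b=Q_y(I)$, whose $\nu$-average is $p$. For (7) we may assume $0<p<1$ and, reflecting the line if necessary, $a\le\frac12$. With $u=\min(p,1-p)$, Steps 1 and 2 give

$$G-u\int\|P-Q_y\|_{TV}\,\nu(dy)\ge(1-a/u)_+(p-u)\ge0.$$

For (8), averaging (10) with $u=p$ gives $p\int\rho\,d\nu\le G$; this is trivial if $p=0$. By (9), $p|P-\bar Q|(J)\le(2-p)G$. By reflection, $(1-p)|P-\bar Q|(I)\le(1+p)G$. Add the two. □

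Let $h$ be nondecreasing and integrable under $P$, $\bar Q$ and each $Q_y$. Put $I_t=\{h\le t\}$. For fixed $y$, the difference $P(I_t)-Q_y(I_t)$ has constant sign in $t$, so its absolute value integrates to $|P(h)-Q_y(h)|$. Integrating (7) over $t$ gives

$$\Delta_{\bar Q}(h)\int\|P-Q_y\|_{TV}\,\nu(dy)\le\int|P(h)-Q_y(h)|\,\nu(dy).\tag{11}$$

*Proof of Theorem 2.1* Take $P=K_x^l$, $Q_y=K_y^l$, $\nu=\pi$ and $h=f$. The measures are comparable by Lemma 2.1, and $\bar Q=\pi$ by stationarity. By Lemma 2.2(a), the right side of (11) is at most $\lambda^lV(x)$. Since $d_l\le\bar d_l$ by convexity, (5) follows.

Let $p_t=\pi(I_t)$ and $J_t=\mathcal X\setminus I_t$. Then

$$V=\int_{\mathbb R}\big(p_t1_{J_t}+(1-p_t)1_{I_t}\big)\,dt,$$

so integrating (8) over $t$ gives (6).

For optimality, consider the chain on $(0,\infty)$ that draws $j\sim\text{Poisson}(nx)$ and then draws $x'$ from the Gamma law with shape $\alpha+j$ and rate $n+1$. It is $TP_2$ by Lemma 2.1. Here $\pi=\text{Gamma}(\alpha,1)$, and (H) holds with $f(x)=x$ and $\lambda=n/(n+1)$. Start at the median $x$, so that $V(x)=\Delta$.

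As $n\to\infty$, $K_x$ tends weakly to $\delta_x$, while $\pi$ has no atoms. Hence $d_1(x)\to1$ and

$$\liminf_n\int V\,d|K_x-\pi|\ge\Delta+\pi(V).$$

Finally, $\Delta\le\alpha$ and $\pi(V)=2\Gamma(\alpha+\frac12)/(\Gamma(\frac12)\Gamma(\alpha))\sim2\alpha$ as $\alpha\to0$. □

For Theorem 2.2 we use the Calderón–Zygmund weak type inequality [17, Chapters II–III]: for $w\in C_c^\infty(\mathbb R^2)$ and $t>0$,

$$\mathrm{Leb}\{|\partial_1\partial_2w|>t\}\le Ct^{-1}\|\nabla^2w\|_1,\qquad\nabla^2=\partial_1^2+\partial_2^2.\tag{12}$$

The corresponding $L^1$ estimate is known to fail, even for separately convex functions [2]. In the next lemma a one-sided bound makes up for this.

**Lemma 2.3** *Let $v$ be continuous on $(-\frac12,\frac32)^2$ and concave in each variable separately, with $|v|\le\epsilon$. Suppose that $\omega=\partial_1\partial_2v$ is a signed measure and $\omega\ge-\mathrm{Leb}$. Then its negative part satisfies $\omega_-((0,1)^2)\le C\epsilon\log(e+1/\epsilon)$.*

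*Proof* Mollification preserves the hypotheses on $(-\frac14,\frac54)^2$. Also $\omega_-((0,1)^2)$ is the supremum of $-\int\zeta\,d\omega$ over $\zeta\in C_c((0,1)^2)$ with $0\le\zeta\le1$. It is therefore enough to treat $v$ smooth on $(-\frac14,\frac54)^2$.

Fix a smooth cutoff $0\le\chi\le1$, compactly supported in that square and equal to $1$ on $(0,1)^2$. Separate concavity gives $|\nabla v|\le C\epsilon$ on the support of $\chi$. It also gives $\nabla^2v\le0$, so

$$\int\chi|\nabla^2v|=-\int v\,\nabla^2\chi\le C\epsilon.$$

Hence $\|\nabla^2(\chi v)\|_1\le C\epsilon$. Since $\partial_1\partial_2v\ge-1$, (12) yields

$$\int_{(0,1)^2}(\partial_1\partial_2v)_-\le\int_0^1\min(1,C\epsilon/t)\,dt\le C'\epsilon\log(e+1/\epsilon).\qquad\square$$

*Proof of Theorem 2.2* Run the chain from $X_0\sim\pi$, and let $F$ be the distribution function of $\pi$. With independent uniform variables $\xi,\xi'$, set

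$$U=F(X_0-)+\xi\,\pi\{X_0\},\qquad U'=F(X_l-)+\xi'\,\pi\{X_l\}.$$

Both are uniform, and $X_0=F^{-1}(U)$, $X_l=F^{-1}(U')$ almost surely. If $\Lambda$ is the law of $(U,U')$, then

$$\int d_l\,d\pi=\|\mathrm{Law}(X_0,X_l)-\pi\otimes\pi\|_{TV}\le(\Lambda-\mathrm{Leb})_-((0,1)^2).$$

Let $u(s,t)=\mathbf P(U\le s,U'\le t)-st$, so that $\partial_1\partial_2u=\Lambda-\mathrm{Leb}$. The function $g_t(x)=\mathbf P(F(x-)+\xi\pi\{x\}\le t)$ is nonincreasing, takes values in $[0,1]$, and has mean $t$. We have

$$u(s,t)=\mathrm{Cov}_\pi(g_s,K^lg_t)=\int_0^s\big(K^lg_t(F^{-1}(r))-t\big)\,dr.$$

The last expression shows that $u$ is concave in $s$. By reversibility $u$ is symmetric, so it is concave in $t$ as well. By Lemma 2.2(b),

$$|u(s,t)|\le\lambda^l\sqrt{s(1-s)t(1-t)}.$$

Up to endpoints, divide $(0,1)$ into the intervals $(h,2h)$ and $(1-2h,1-h)$, for $h=\frac14,\frac18,\dots$. The concentric double of each lies in $(0,1)$, and $s(1-s)\le3h$ on it. For a product $R=(s_0,s_0+h)\times(t_0,t_0+h')$ of two such intervals, apply Lemma 2.3 to

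$$v(s,t)=\frac{u(s_0+hs,t_0+h't)}{hh'},\qquad\epsilon=\frac{3\lambda^l}{\sqrt{hh'}}.$$

This gives

$$(\Lambda-\mathrm{Leb})_-(R)\le3C\sqrt{hh'}\,\lambda^l\log(e+\lambda^{-l}).$$

The sum of $\sqrt{hh'}$ over all rectangles is finite. Their boundaries carry no mass, since $(\Lambda-\mathrm{Leb})_-\le\mathrm{Leb}$. Summing proves the theorem. □

### 2.3 Lower bounds and exact asymptotics

In this subsection $K$ is reversible and $TP_2$, and (H) holds with $f$ strictly increasing and $Kf=\lambda f+\eta$. Put $\phi=f-\pi(f)$, so that $K\phi=\lambda\phi$, and let $\sigma^2=\pi(\phi^2)\le\infty$. The operator $K$ need not be compact.

**Theorem 2.3** *If $f(x)$ lies in the support of the law of $f(Z)$, then*

$$\lim_{l\to\infty}\lambda^{-l}d_l(x)=\frac{|\phi(x)|\;\mathbf E|\phi(Z)|}{2\sigma^2},$$

*the limit being zero if $\sigma=\infty$.*

The best prefactor $\sup_l\lambda^{-l}d_l(x)$ is thus at least $(\Delta^2/2\sigma^2)\,|\phi(x)|/\Delta$, while (5) bounds it by $2+|\phi(x)|/\Delta$.

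*Proof* *Step 1: two starting states.* Use (11) with $P=K_y^l$ and the trivial mixture $\bar Q=K_x^l$. This gives the first of the relations

$$\Delta_{K_x^l}(f)\,\|K_x^l-K_y^l\|_{TV}\le\lambda^l|f(x)-f(y)|,\qquad\liminf_l\Delta_{K^l_x}(f)\ge\Delta_\pi(f).\tag{13}$$

The second follows from (5) and Fatou's lemma. Both hold for any $TP_2$ kernel satisfying (H).

*Step 2: the top of the spectrum.* Let $\Pi$ be the orthogonal projection of $L_0^2(\pi)$ onto $\ker(K^2-\lambda^2)$. By Lemma 2.2(b) and the spectral theorem, $\lambda^{-2l}K^{2l}g\to\Pi g$ in $L^2$. We show that the range of $\Pi$ consists of multiples of $\phi$. It suffices to treat $\psi=\Pi g\ne0$, where $g$ is a centered indicator of an upper half-line, since these $g$ span a dense subspace.

Choose a Borel set $E$ of full measure on which $K^2|\psi|<\infty$, $K^2\psi=\lambda^2\psi$, and $\psi$ is the pointwise limit of a subsequence of $\lambda^{-2l}K^{2l}g$. Replacing $E$ by $\{y:K^j(y,E)=1\text{ for all }j\ge0\}$ makes it absorbing.

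On $E$, $\psi$ is nondecreasing and nonconstant. So there is a largest $a\ge0$ for which $\chi=\phi-a\psi$ is nondecreasing on $E$. Suppose that the mean zero function $\chi$ is not a.s. zero. Then $K^2$, restricted to $E$, satisfies (H) with $\chi$ and $\lambda^2$. By (13), for $y,y'\in E$,

$$|\psi(y)-\psi(y')|\le\limsup_l\lambda^{-2l}\|K_y^{2l}-K_{y'}^{2l}\|_{TV}\le\frac{|\chi(y)-\chi(y')|}{\Delta_\pi(\chi)}.$$

Hence $\chi-\Delta_\pi(\chi)\psi$ is nondecreasing on $E$, contradicting the choice of $a$. So $\phi=a\psi$ a.s.

It follows that $\Pi g=\langle g,\phi\rangle\phi/\sigma^2$ if $\sigma<\infty$, and that $\Pi=0$ otherwise. Applying $\lambda^{-1}K$ handles odd powers, so $\lambda^{-l}K^lg\to\Pi g$ for every $g\in L_0^2(\pi)$.

*Step 3: point starts.* Let $\nu$ be $\pi$ conditioned on $\{|f-f(x)|<\epsilon\}$. Its density is $1+g$ with $g\in L_0^2(\pi)$, and $\nu K^l-\pi$ has density $K^lg$. By Step 2,

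$$\lambda^{-l}\|\nu K^l-\pi\|_{TV}\to\frac{|\nu(\phi)|\,\mathbf E|\phi(Z)|}{2\sigma^2}.$$

By (13), $\limsup_l\lambda^{-l}\|\nu K^l-K_x^l\|_{TV}\le\epsilon/\Delta$. Since $|\nu(\phi)-\phi(x)|\le\epsilon$, letting $\epsilon\to0$ finishes the proof. □

The second moment bounds of [18] and [4, Theorem 2.3] concern times before the chain has mixed. Inequality (11) carries such a bound forward to all later times, at the exact rate.

**Theorem 2.4** *Suppose also that $K$ is positive semidefinite, and that for some $\kappa\ge1$ the chain started at $x$ satisfies*

$$\mathrm{Var}\,f(X_l)\le\kappa^2\big(\Delta+\lambda^l|\phi(x)|\big)^2\quad\text{for all }l.$$

*If $|\phi(x)|\ge256\kappa^4\Delta/\lambda$, then for all $l\ge0$,*

$$\frac{\lambda}{128\kappa^4}\min\Big\{1,\frac{\lambda^l|\phi(x)|}{\Delta}\Big\}\le d_l(x)\le2\min\Big\{1,\frac{\lambda^l|\phi(x)|}{\Delta}\Big\}.$$

*Proof* The upper bound follows from (4) and (5). Put $a_l=\lambda^l|\phi(x)|$. The variance of $f$ is lower semicontinuous under convergence in total variation, so $\sigma\le\kappa\Delta$.

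Suppose first that $a_l\ge\Delta$. Couple $X_l$ and $Z$ maximally. By Cauchy–Schwarz,

$$a_l\le\sqrt{d_l(x)}\,\|f(X_l)-f(Z)\|_2\le\sqrt{d_l(x)}\,(a_l+2\kappa a_l+\kappa a_l).$$

Hence $d_l(x)\ge1/(16\kappa^2)$, which is enough.

Now let $j$ be the last time with $a_j\ge\Delta$, and let $l>j$. Put $g=1_{\{\phi>0\}}$ and $h=K^{l-j}g$; this function is nondecreasing. Inequality (11) at time $j$ gives

$$\Delta_\pi(h)\,\bar d_j(x)\le\int|K^lg(x)-K^lg(y)|\,\pi(dy)\le\bar d_l(x).$$

We have $|g-\pi(g)|\le1$ and $\langle g,\phi\rangle=\frac12\mathbf E|\phi(Z)|\ge\Delta/2$. Since $K$ is positive semidefinite,

$$\Delta_\pi(h)\ge\mathrm{Cov}_\pi(g,K^{l-j}g)\ge\lambda^{l-j}\frac{\langle g,\phi\rangle^2}{\sigma^2}\ge\frac{\lambda^{l-j}}{4\kappa^2}.$$

Also $\lambda^{l-j}=a_l/a_j\ge\lambda a_l/\Delta$. Therefore $\bar d_l(x)\ge\lambda a_l/(64\kappa^4\Delta)$. Finally, (4) and (5) give

$$\bar d_l(x)-d_l(x)\le\int d_l\,d\pi\le2\lambda^l\le\frac{\lambda a_l}{128\kappa^4\Delta}.\qquad\square$$

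## 3 Total Positivity versus Monotonicity

If $q_\theta(x)$ is a $TP_2$ function, then both the likelihood kernel and the posterior kernel are $TP_2$. By Lemma 2.1, so is the $x$-chain, for any prior. This observation is from [4, Section 3].

One might hope that Theorem 2.2 holds at each starting state, so that total positivity could be dropped for reversible chains. It does not. In that class, the number of steps given by (1) can be correct within a factor of about three while (2) fails badly.

**Theorem 3.1** *For each $n\ge1$ there is a finite, ergodic, reversible, stochastically monotone chain with the following properties. It has a strictly increasing eigenfunction $f$ with eigenvalue $0<\lambda\le1/(16n)$, and a state $x_0$ with $V(x_0)=\Delta$, such that*

$$d_l(x_0)\ge3/4\quad\text{for all }l<n.$$

*The right side of (1) at $x_0$ is at most $1/4$ for $l=3n+1$.*

*Proof* The chain will climb through successively finer grids. Put $\epsilon=1/(16n)$ and $R=\epsilon^{-3}$. For $0\le j\le n$, let $u_j$ be uniform on

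$$S_j=\{(2i-1)/(2R^j):1\le i\le R^j\}.$$

These sets are disjoint because $R$ is even. Let $\mathcal X=\{0,1\}\cup S_0\cup\dots\cup S_n$.

Let $Q$ be the walk on $\{0,\dots,n\}$ that steps down with probability $R^{-2}$ and up otherwise, holding when the step is impossible. Its reversible law $w$ satisfies $1-w_n\le2R^{-2}$. Put $u=\sum_jw_ju_j$, and define measures $T_x$ and numbers $e(x)$ by

$$T_x=\sum_iQ(j,i)u_i,\quad e(x)=2R^{-j-1}\quad(x\in S_j);\qquad T_x=u,\quad e(x)=2/R\quad(x=0,1).$$

The distribution functions of $u_i$ and $u_n$ differ by at most $R^{-i}$. Hence those of $T_x$ and $u_n$ differ by at most $e(x)$.

Let $b=R/(2n+4)\ge\epsilon^{-2}$. Set $f(0)=-1$ and $f(x')-f(x)=b(e(x)+e(x'))$ for neighbors $x<x'$. These increments sum to $2$, so $f(1)=1$ and $f(1-x)=-f(x)$. Define $\pi=\epsilon(\delta_0+\delta_1)+(1-2\epsilon)u$ and

$$K(x,y)=\big(1+\epsilon f(x)f(y)\big)\pi(y)+(1-\epsilon)(1-2\epsilon)\big(T_x(y)-u(y)\big).$$

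By symmetry, $f$ has mean zero under $\pi$ and every $u_j$. Thus the rows of $K$ sum to one, and $Kf=\lambda f$ with $\lambda=\epsilon\pi(f^2)\le\epsilon$. All entries are positive, and

$$K(x,y)\ge(1-\epsilon)(1-2\epsilon)T_x(y).\tag{14}$$

The second term of $K$ vanishes if $x$ or $y$ is an endpoint. Otherwise $u(x)T_x(y)$ is symmetric in $x$ and $y$. Hence $K$ is reversible.

For $J=\mathcal X\cap(t,1]$ with $0\le t<1$, we have $\sum_{y\in J}f(y)\pi(y)\ge\epsilon$. For $t\ge\frac12$ this is clear, and for $t<\frac12$ it follows by passing to the complement. So for neighbors $x<x'$,

$$K(x',J)-K(x,J)\ge(\epsilon^2b-1)\big(e(x)+e(x')\big)\ge0,$$

and $K$ is monotone.

Take $x_0=\frac12\in S_0$. It is a median, so $V(x_0)=\Delta\le1$. By (14), the chain moves from $S_j$ to $S_{j+1}$ with probability at least $1-4\epsilon$ when $j<n$. For $l<n$ we have $\pi(S_l)\le2R^{-2}\le4\epsilon$, and therefore

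$$d_l(x_0)\ge1-4\epsilon(l+1)\ge3/4.$$

Finally, $c\ge4bR^{-n-1}\ge4\epsilon^{3n+1}$, which gives the last claim. □

## 4 Exponential Family Examples

### 4.1 Conjugate and other priors

Let $\mu$ be a nondegenerate measure on $\mathbb R$. Suppose that $M(\theta)=\log\int e^{\theta x}\mu(dx)$ is finite exactly on a nonempty open interval $\Theta$. Let $x$ be the sum of $n$ observations. It has density $q_\theta(x)=e^{\theta x-nM(\theta)}$ with respect to $\mu^{*n}$, and we take $\mathcal X=\operatorname{supp}\mu^{*n}$. This family is $TP_2$.

We allow any proper prior of the form

$$p(\theta)\propto e^{-n_0M(\theta)-W(\theta)},\qquad n_0>0,\quad W\text{ convex on an open interval }\Theta'\subseteq\Theta,\tag{15}$$

with $p=0$ off $\Theta'$. The conjugate priors of [4, 5] are the case $\Theta'=\Theta$, $W(\theta)=-n_0x^*\theta$. For other $W$ there is usually no explicit eigenfunction.

**Proposition 4.1** *For the prior (15), the $x$-chain satisfies (H) with $f(x)=x$ and $\lambda=n/(n+n_0)$.*

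*Proof* The prior is log-concave, so it has an exponential moment. For $x\in\mathcal X$ and $\epsilon>0$,

$$q_\theta(x)\le e^{\epsilon|\theta|}/\mu^{*n}([x-\epsilon,x+\epsilon]).$$

So every posterior $p_x$ is a proper log-concave density.

A log-concave density $e^{-U}$ is bounded and unimodal, so $\int|U'|e^{-U}<\infty$, where $U'$ is the right derivative. For the prior and the posteriors, $U-n_0M$ is convex. Hence $n_0|M'(\theta)-M'(\theta_1)|\le|U'(\theta)-U'(\theta_1)|$ for a fixed $\theta_1$, and $M'$ is integrable under all of them. Stochastic monotonicity in $\theta$ gives

$$\mathbf E_\theta|X|\le n|M'(\theta)|+2\mathbf E_{\theta_1}|X|.$$

This proves the integrability required in (H).

Let $x<y$ and $U=-\log p_x$. The difference $p_y-p_x$ has the sign of $\theta-\theta_0$ for some $\theta_0\in\Theta'$. Also $(p_y-p_x)'=(y-x)p_y-U'(p_y-p_x)$ almost everywhere. For $a<\theta_0<b$ in $\Theta'$, therefore,

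$$\int_a^bU'(p_y-p_x)\,d\theta=(y-x)\int_a^bp_y\,d\theta-\big[p_y-p_x\big]_a^b\le y-x.$$

Let $(a,b)$ increase to $\Theta'$. The function $U'-(n+n_0)M'$ is nondecreasing, so its integral against $p_y-p_x$ is nonnegative. Thus

$$(n+n_0)\int M'(p_y-p_x)\,d\theta\le y-x.$$

Since $kf(x)=n\int M'p_x\,d\theta$, the claim follows. □

**Corollary 4.1** *For the prior (15), let $Z\sim m$. Let $x^*$ be the prior mean of $M'(\theta)$ and let $\Delta_0=\Delta_p(M')$; neither depends on $n$. For all $x\in\mathcal X$ and $l\ge0$,*

$$\|k_x^l-m\|_{TV}\le\frac{\mathbf E|Z-x|}{\min_a\mathbf E|Z-a|}\Big(\frac n{n+n_0}\Big)^l\le\Big(2+\frac{|x/n-x^*|}{\Delta_0}\Big)\Big(\frac n{n+n_0}\Big)^l.$$

*For a conjugate prior,*

$$\lim_{l\to\infty}\Big(\frac{n+n_0}n\Big)^l\|k_x^l-m\|_{TV}=\frac{|x-nx^*|\;\mathbf E|Z-nx^*|}{2\,\mathrm{Var}\,Z}.$$

*Proof* Conditioning on $\theta$ and using Jensen's inequality gives $\Delta\ge n\Delta_0$. Now apply Theorem 2.1 and (4). For a conjugate prior, $x-nx^*$ is an eigenfunction with eigenvalue $n/(n+n_0)$ ([5, Theorem 2], [4, Proposition 4.1]), so Theorem 2.3 applies. □

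Thus order $n$ steps suffice whenever $x/n$ stays bounded, for discrete and continuous families alike. In particular, the Gamma shape and hyperbolic cosine families, which have only Wasserstein bounds in [4], are covered in total variation.

### 4.2 Examples

*Beta/Binomial* With the uniform prior, $m$ is uniform on $\{0,\dots,n\}$ and $\lambda=n/(n+2)$. Here $\Delta\ge n/4$ and $V\le n/2$. Theorem 2.1, together with the test function $x/n$ for the lower bound, gives

$$\tfrac12\lambda^l\le\max_x\|k_x^l-m\|_{TV}\le2\lambda^l.$$

This recovers the correct order, which [3] obtained from the whole spectrum. For $n=100$, the number of steps needed to reach distance $0.01$ lies between $198$ and $268$. The bound (1) requires $431$.

*Geometric/Beta* Here $q_\theta(j)=\theta(1-\theta)^j$ and $\theta\sim\text{Beta}(\alpha,\beta)$ with $\alpha>1$. Theorem 1.1 of [4] gives the bound $(j+\beta/(\alpha-1))\alpha^{-l}$. By Corollary 4.1, this can be divided by $\max(1,\Delta)$.

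Write $\theta=G_\alpha/(G_\alpha+G_\beta)$ with independent Gamma variables. Then $\mathbf E(Z\mid G_\alpha)=\beta/G_\alpha$, so $\Delta\ge\beta\min_a\mathbf E|1/G_\alpha-a|$. For $\alpha=2$ this minimum is $1-2e^{-t}>5/8$, where $t=1.678\ldots$ is the median of $G_2$. Hence

$$\|k_j^l-m\|_{TV}\le1.6\,(1+j/\beta)\,2^{-l},$$

compared with $(j+\beta)2^{-l}$ in [4].

*Binomial/Logit-normal* Give the log-odds a normal prior with variance $v$. Since $M''\le1/4$, (15) holds with $n_0=4/v$. For every starting state,

$$\|k_x^l-m\|_{TV}\le\Big(2+\frac1{\Delta_0}\Big)\Big(\frac{nv}{nv+4}\Big)^l.$$

## 5 Location Families

Let $\xi_1,\xi_2,\dots$ be i.i.d. and nonconstant, with finite mean $z$ and a density on $\mathbb R$ or $\mathbb Z$. Fix positive integers $r,s$ and put $N=r+s$. Let $\theta=\xi_1+\dots+\xi_s$ and $x=\xi_1+\dots+\xi_N$. Assume that the density $g$ of $x-\theta$ is log-concave, and let $\mathcal X$ be the set where the marginal density is positive.

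As shown in [4, Section 5], $g(x-\theta)$ is $TP_2$, and $x-Nz$ is an eigenfunction of the $x$-chain with eigenvalue $\lambda=s/N$.

**Corollary 5.1** *Put $\gamma=\mathbf E|\xi_1-\xi_2|$ and $\tau=\lambda^l|x-Nz|/\sqrt N$. For all $x\in\mathcal X$ and $l\ge0$:*

*(a) $\|k_x^l-m\|_{TV}\le2\lambda^l+4\tau/\gamma$.*

*(b) If $\xi_1$ lies in an interval of length $D$, then $\|k_x^l-m\|_{TV}\ge1-3D^2/\tau^2$.*

*(c) If in addition $s\ge r$, there is $C=C(D,\gamma)$ such that, whenever $|x-Nz|\ge C\sqrt N$,*

$$C^{-1}\min(1,\tau)\le\|k_x^l-m\|_{TV}\le C\min(1,\tau).$$

*Proof* Let $\xi_i'$ be independent copies of the $\xi_i$, and let $\epsilon_i$ be independent random signs. Symmetry, Jensen's inequality and the moment inequality $\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}/(\mathbf EY^4)^{1/2}$ give

$$2\Delta\ge\mathbf E\Big|\sum_{i=1}^N\epsilon_i|\xi_i-\xi_i'|\Big|\ge\gamma\,\mathbf E\Big|\sum_{i=1}^N\epsilon_i\Big|\ge\gamma\sqrt{N/3}.$$

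Thus $\Delta\ge\gamma\sqrt N/4$, and (a) follows from (4) and (5).

Given their sum, the $\xi_i$ are exchangeable, so their conditional covariances are nonpositive. In the bounded case this gives

$$\mathrm{Var}(\theta\mid x)=\mathrm{Var}(\xi_{s+1}+\dots+\xi_N\mid x)\le rD^2/4.$$

On $\mathbb R$ this holds at first for almost every $x$. It extends to all $x\in\mathcal X$ because convolutions of integrable functions with the bounded function $g$ are continuous. Therefore

$$\mathrm{Var}\,X_{l+1}\le\lambda^2\,\mathrm{Var}\,X_l+rD^2/2,$$

and so $\mathrm{Var}\,X_l\le ND^2/2$ for all $l$. Also $\mathrm{Var}\,Z\le ND^2/4$. The means of $X_l$ and $Z$ differ by $\tau\sqrt N$, and Chebyshev's inequality at their midpoint gives (b).

For (c), apply Theorem 2.4 with $\kappa=3D/\gamma$, using $\lambda\ge\frac12$ and $\gamma\sqrt N/4\le\Delta\le D\sqrt N/2$. □

For a fixed bounded summand law, with $s\ge r$ and $|x-Nz|/\sqrt N\to\infty$, there is therefore a cutoff at

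$$\frac{\log(|x-Nz|/\sqrt N)}{\log(1/\lambda)},$$

with window $1/\log(1/\lambda)$. On the integers, when $|x-Nz|$ has order $N$, this is half the time given by (1). For Bernoulli summands, sharp results were already known through Krawtchouk polynomials [3, 13]. Corollary 5.1 needs no orthogonal polynomials.

*Proof of Theorem 1.1* Take $r=1$ and $D=1$. The lower bound is Corollary 5.1(b). The law $m$ is symmetric about $N/2$, with variance $N/12$ and negative fourth cumulant. The moment inequality above gives $\Delta=\mathbf E|Z-N/2|\ge\sqrt N/6$. Since $V(x)\le\Delta+|x-N/2|$, the upper bound follows from (5). □

*Example (Hyperbolic)* Let $r=s=1$ and $g(x)=1/(2\cosh(\pi x/2))$, where $\pi$ now denotes the usual constant. This model is treated in Wasserstein distance in [4]. The marginal density is $x/(2\sinh(\pi x/2))$. It has variance $2$ and $\Delta=\mathbf E|Z|=28\zeta(3)/\pi^3>1$. Theorems 2.1 and 2.3 give

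$$\|k_x^l-m\|_{TV}\le(1+|x|)\,2^{-l},\qquad\lim_{l\to\infty}2^l\,\|k_x^l-m\|_{TV}=\frac{7\zeta(3)}{\pi^3}\,|x|.$$
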